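# A Short Proof of the Regret Bound for Heteroskedastic Generalized Linear Bandits with Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Lee and Yun (2026) showed that their one-pass algorithm `HCW-GLB-OMD` has regret $\widetilde{\mathcal O}\big(d\sqrt{\sum_t g_t\dot\mu_{t,\star}}+d^2g_{\max}\kappa+d(1+\kappa)(C\vee1)\big)$ on self-concordant generalized linear bandits with dispersions $g_t$ and corruption budget $C$. We give a short, self-contained proof for the same algorithm, parameters and confidence radius. For the confidence sequence, a change of variables in a scalar integral replaces the multivariate analysis of the mix loss. For the regret, the mean value theorem bounds each round directly in terms of the slope at the optimal arm. This removes both the second-order regret decomposition and the implicit inequality for the regret. The proof also shows that the confidence sequence holds with a regularizer that does not grow with the dimension.

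## 1 Introduction

**Generalized Linear Bandits.** In a generalized linear bandit (GLB; Filippi et al., 2010), the reward of an arm $x\in\mathbb R^d$ depends on an unknown $\theta_\star\in\mathbb R^d$ through the number $z=\langle x,\theta_\star\rangle$. In round $t$ the reward has density
$$
p_t(r;z)=\exp\Big(\frac{rz-m(z)}{g_t}\Big),\qquad z\in\mathbb R, \tag{1}
$$
with respect to a base measure that may depend on the dispersion but not on $z$. Here $m$ is the log-partition function and $g_t=g(\tau_t)>0$ is the dispersion. Writing $\mu=m'$, the mean is $\mu(z)$ and the variance is $g_t\dot\mu(z)$.

**Heteroskedasticity and Adversarial Corruptions.** Kim, Lee and Yun (2026), henceforth KLY, let an adversary choose the dispersions and alter the rewards. Their algorithm joins the online mirror descent (OMD) estimator of Zhang et al. (2025) to a Hessian version of the confidence weights of He et al. (2022). Their main theorem is a regret bound whose leading term is governed by the variance at the optimal arms, with an additive cost for corruption.

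Its proof adapts two established arguments. The first is the mix-loss analysis with $d$-dimensional Gaussians (Zhang et al., 2025), which later work also uses (Lee and Oh, 2026). The second is the self-bounding regret analysis of Abeille et al. (2021).

**Interaction Protocol.** Round $t\in[T]$ runs as follows. The learner is shown an arm set $\mathcal X_t$ and plays $x_t\in\mathcal X_t$. The adversary picks $g_t$. A reward $r_t$ is drawn from $p_t(\cdot\,;\langle x_t,\theta_\star\rangle)$, conditionally on the $\sigma$-field $\mathcal F_t$ of everything that precedes the draw. The adversary sees $r_t$ and picks $c_t$, and the learner is told $g_t$ and $\tilde r_t=r_t+c_t$. Arm sets, dispersions and corruptions may all be adaptive, subject to $\sum_t|c_t|\le C$ almost surely for a known $C$.

With $x_{t,\star}$ an optimal arm in $\mathcal X_t$, the regret is
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\mu(\langle x_{t,\star},\theta_\star\rangle)-\mu(\langle x_t,\theta_\star\rangle).
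$$

**Contributions.** We ask:

> *How much of the existing machinery does the regret bound need, if the algorithm and its constants are left untouched?*

Each round sees the parameter through one inner product, and two scalar arguments turn out to suffice (Table 1).

1. **A Scalar Proof of the Confidence Sequence.** We obtain KLY's exact radius under a weaker condition on the regularizer (**Theorem 1**). The key step is an inequality for convex functions of one variable (**Lemma 1**).
2. **A Round-by-Round Regret Bound.** We bound each $\Delta_t$ by quantities that can be summed directly, which gives KLY's main theorem (**Theorem 2**).

KLY's lower bounds are separate results and are not treated here.

**Table 1.** The two proofs of the upper bound. Lemma numbers in the middle column are KLY's.

| Task | KLY, Appendices A and B | This paper |
|---|---|---|
| Compare the loss at $\theta_{t+1}$ with a mixture | Variational identity, KL divergence between $d$-dimensional Gaussians, exponential and fourth moments of Gaussian vectors, trace–determinant inequality (Lemmas 4–7) | One scalar substitution and Jensen's inequality |
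| Relate regret to the Hessian | Second-order expansion, two partitions of the rounds, four separate sums (Lemmas 8–9) | Mean value theorem, with two cases |
| Pass from played arms to optimal arms | Implicit inequality for $\mathrm{Reg}(T)$ | Not needed |
| OMD step, supermartingale, corruption, trace growth | Lemmas 1–3 and 10, and a running maximum | Retained and proved in full |

**Notation.** We write $\|x\|_A=\sqrt{x^\top Ax}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. We set $\dot\mu_{t,\star}=\dot\mu(\langle x_{t,\star},\theta_\star\rangle)$ and $g_{\max}=\max_{t\le T}g_t$. The standard normal density is $\varphi$.

## 2 Assumptions

The assumptions are those of KLY.

**Assumption 1.** The function $m$ is strictly convex and belongs to $C^3(\mathbb R)$.

**Assumption 2.** Every arm has $\|x\|_2\le1$, and $\theta_\star\in\Theta=\{\theta:\|\theta\|_2\le S\}$ for a known $S>0$.

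**Assumption 3.** We have $\dot\mu\le L_\mu$ on $[-S,S]$, and $|\ddot\mu|\le R_s\dot\mu$ on $\mathbb R$.

The last condition is generalized self-concordance (Bach, 2010). We use it through two immediate consequences:
$$
\dot\mu(z')\le e^{R_s|z'-z|}\dot\mu(z)\quad(z,z'\in\mathbb R),\qquad\qquad |\ddot\mu|\le R_sL_\mu\ \text{ on }[-S,S]. \tag{2}
$$
In particular $\dot\mu>0$, so $\kappa=1/\min_{[-S,S]}\dot\mu$ is finite.

## 3 The Algorithm: HCW-GLB-OMD

### 3.1 Overview of the Algorithm

KLY's algorithm has parameters $\delta\in(0,1)$ and $\alpha,\eta,\lambda>0$. It starts from any $\theta_1\in\Theta$ and from $H_1=\lambda I_d$. Its confidence set in round $t$ is
$$
\mathcal C_t=\{\theta\in\Theta:\|\theta-\theta_t\|_{H_t}\le\beta_t+2\eta\alpha C\},
$$
where
$$
\beta_t^2=2\eta\log\frac1\delta+(6\eta^2+\eta)\Gamma_t+4\lambda S^2,\qquad \Gamma_t=\log\frac{\det H_t}{\det H_1}.
$$
Each round has three parts.

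1. Play an arm $x_t\in\mathcal X_t$ that maximizes $\max_{\theta\in\mathcal C_t}\langle x,\theta\rangle$.
2. Put $s_t=\|x_t\|_{H_t^{-1}}$ and $w_t=1\wedge(\alpha g_t/s_t)$, with $w_t=1$ if $x_t=0$. Put $a_t=w_t/g_t$ and $\tilde\ell_t(\theta)=a_t\big(m(\langle x_t,\theta\rangle)-\tilde r_t\langle x_t,\theta\rangle\big)$.
3. Let $\theta_{t+1}$ minimize
$$
\langle\nabla\tilde\ell_t(\theta_t),\theta-\theta_t\rangle+\frac12\|\theta-\theta_t\|^2_{\nabla^2\tilde\ell_t(\theta_t)}+\frac1{2\eta}\|\theta-\theta_t\|_{H_t}^2 \tag{3}
$$
over $\Theta$, and set $H_{t+1}=H_t+\nabla^2\tilde\ell_t(\theta_{t+1})$.

**A Round in Scalar Terms.** We describe round $t$ by three points of $[-S,S]$ and by the weighted loss of the uncorrupted reward:
$$
z_t=\langle x_t,\theta_t\rangle,\quad u_t=\langle x_t,\theta_{t+1}\rangle,\quad v_t=\langle x_t,\theta_\star\rangle,\qquad f_t(z)=a_t\big(m(z)-r_tz\big).
$$
Then $H_{t+1}=H_t+f_t''(u_t)x_tx_t^\top\succeq H_t$. Let
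$$
q_t=s_t^2f_t''(u_t)=a_ts_t^2\dot\mu(u_t).
$$
The definition of $w_t$, the bound $H_t\succeq\lambda I_d$ and the determinant formula for a rank-one update give, respectively,
$$
a_ts_t\le\alpha,\qquad s_t\le\lambda^{-1/2},\qquad \Gamma_{t+1}-\Gamma_t=\log(1+q_t). \tag{4}
$$

### 3.2 The Confidence Sequence

**Theorem 1.** *Let Assumptions 1–3 hold. Take $\delta\in(0,1)$, $\alpha>0$, $\eta=1+R_sS$, and any $\lambda>0$ with*
$$
\lambda\ge\max\{3\eta R_s^2,\ 36\eta^2\alpha^2R_s^2S^2L_\mu^2\}.
$$
*Then, with probability at least $1-\delta$, we have $\theta_\star\in\mathcal C_t$ for all $t\ge1$.*

KLY's Theorem 1 is the special case
$$
\lambda=\max\Big\{14d\eta R_s^2,\ 36\eta^2\alpha^2R_s^2S^2L_\mu^2,\ \frac d{4S^2}\Big\}. \tag{5}
$$

We use the inequality of Ville (1939): a nonnegative supermartingale $(M_t)_{t\ge0}$ with $M_0=1$ satisfies $\mathbb P(\sup_tM_t\ge1/\delta)\le\delta$. We also use the following lemma, proved in Section 3.4.

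**Lemma 1.** *Let $f\in C^2(\mathbb R)$ satisfy $0\le f''(z')\le e^{R_s|z'-z|}f''(z)$ for all $z,z'$. Let $\sigma>0$ satisfy $2R_s^2\sigma^2\le1$. Then for all $z,u\in\mathbb R$ and $\epsilon\in(0,1]$,*
$$
-f(u)-\frac{(u-z)^2}{2\sigma^2}\le\log\int e^{-f(z+\sigma y)}\varphi(y)\,dy+\log\frac1\epsilon+2\epsilon^2\sigma^2f''(u).
$$

The integral involves neither $u$ nor $\epsilon$, so both may be chosen after the reward and the corruption are known.

### 3.3 Proof of Theorem 1

Write $X_t=\|\theta_t-\theta_\star\|_{H_t}$. Within a fixed round we drop the index $t$ from $f,a,s,z,u,v$.

**Step (i): One OMD step.** Let $D=\|\theta_{t+1}-\theta_t\|_{H_t}$, so that $|u-z|\le sD$. The gradient of (3) at $\theta_{t+1}$ is
$$
\big(f'(u)+a\omega-ac_t\big)x_t+\eta^{-1}H_t(\theta_{t+1}-\theta_t),\qquad \omega=\mu(z)+\dot\mu(z)(u-z)-\mu(u).
$$
By optimality, its inner product with $\theta_\star-\theta_{t+1}$ is nonnegative. Expanding $X_t^2=\|(\theta_\star-\theta_{t+1})+(\theta_{t+1}-\theta_t)\|_{H_t}^2$ turns this into
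$$
X_{t+1}^2-f''(u)(v-u)^2=\|\theta_{t+1}-\theta_\star\|_{H_t}^2\le X_t^2-D^2+2\eta\big(f'(u)+a\omega-ac_t\big)(v-u). \tag{6}
$$
We bound the three terms of the last product.

- *Loss.* For $\zeta\in[0,1)$, (2) gives $f''(u+\zeta(v-u))\ge e^{-2R_sS\zeta}f''(u)\ge(1-\zeta)^{2R_sS}f''(u)$. Since $\int_0^1(1-\zeta)^{1+2R_sS}d\zeta=1/(2\eta)$, Taylor's formula with integral remainder yields
$$
2\eta f'(u)(v-u)\le2\eta\big(f(v)-f(u)\big)-f''(u)(v-u)^2.
$$
- *Linearization error.* By (2), $|\omega|\le\frac12R_sL_\mu s^2D^2$. Using $|v-u|\le2S$, (4) and the condition on $\lambda$,
$$
2\eta a|\omega||v-u|\le2\eta\alpha R_sSL_\mu\lambda^{-1/2}D^2\le D^2/3.
$$
- *Corruption.* Since $H_t\preceq H_{t+1}$, we have $|v-u|\le sX_{t+1}$. Hence $a|c_t||v-u|\le\alpha|c_t|X_{t+1}$.

Substituting into (6) gives
$$
X_{t+1}^2-X_t^2\le2\eta\Big(f(v)-f(u)-\frac{D^2}{3\eta}\Big)+2\eta\alpha|c_t|X_{t+1}. \tag{7}
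$$

**Step (ii): One scalar integral.** Put $\sigma_t=s_t\sqrt{3\eta/2}$ and
$$
\Lambda_t=\int e^{f_t(v_t)-f_t(z_t+\sigma_ty)}\varphi(y)\,dy.
$$
Suppose $x_t\ne0$. Then $2R_s^2\sigma_t^2\le3\eta R_s^2/\lambda\le1$ and $(u-z)^2/(2\sigma_t^2)\le D^2/(3\eta)$. Lemma 1 with $\epsilon^2=1/(1+q_t)$ gives
$$
f(v)-f(u)-\frac{D^2}{3\eta}\le\log\Lambda_t+\frac12\log(1+q_t)+3\eta\frac{q_t}{1+q_t}.
$$
As $q/(1+q)\le\log(1+q)$, inequality (7) becomes
$$
X_{t+1}^2-X_t^2\le2\eta\log\Lambda_t+(6\eta^2+\eta)\log(1+q_t)+2\eta\alpha|c_t|X_{t+1}. \tag{8}
$$
This also holds when $x_t=0$, since then $X_{t+1}=X_t$, $\Lambda_t=1$ and $q_t=0$.

For every $z'\in\mathbb R$, (1) and $w_t\in(0,1]$ give
$$
e^{f_t(v_t)-f_t(z')}=\Big(\frac{p_t(r_t;z')}{p_t(r_t;v_t)}\Big)^{w_t}\le1-w_t+w_t\frac{p_t(r_t;z')}{p_t(r_t;v_t)}.
$$
The quantities $g_t,w_t,v_t,z_t,\sigma_t$ are $\mathcal F_t$-measurable, and the right side has conditional mean $1$. By Tonelli's theorem, $\mathbb E[\Lambda_t\mid\mathcal F_t]\le1$. Thus $\prod_{i\le t}\Lambda_i$ is a nonnegative supermartingale for $(\mathcal F_{t+1})_{t\ge0}$. By Ville's inequality, with probability at least $1-\delta$ it stays below $1/\delta$ for all $t$.

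**Step (iii): Summation.** On that event, sum (8) and use (4) and $X_1^2\le4\lambda S^2$. For all $t$,
$$
X_t^2\le\beta_t^2+2\eta\alpha C\max_{i\le t}X_i.
$$
Suppose there is a first index $t$ with $X_t>\beta_t+2\eta\alpha C$. Since $\beta_i$ is nondecreasing in $i$, the maximum above equals $X_t$. Hence $X_t(X_t-2\eta\alpha C)\le\beta_t^2$. This is impossible, because both factors exceed $\beta_t$. ∎

### 3.4 Proof of Lemma 1

Put $b=(u-z)/\sigma$. The substitution $y\mapsto b+\epsilon y$ gives
$$
\int e^{-f(z+\sigma y)}\varphi(y)\,dy=\epsilon\int e^{-f(u+\epsilon\sigma y)}\varphi(b+\epsilon y)\,dy.
$$
Since $\epsilon\le1$, we have $\varphi(b+\epsilon y)\ge e^{-b^2/2-b\epsilon y}\varphi(y)$. Since $R_s\epsilon\sigma\le1/\sqrt2$, Taylor's theorem gives
$$
f(u+\epsilon\sigma y)\le f(u)+\epsilon\sigma f'(u)y+\tfrac12\epsilon^2\sigma^2f''(u)\,y^2e^{|y|/\sqrt2}.
$$
Insert both bounds and apply Jensen's inequality under $\varphi$. The terms linear in $y$ have mean zero, so
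$$
\log\int e^{-f(z+\sigma y)}\varphi(y)\,dy\ge\log\epsilon-\frac{b^2}2-f(u)-\frac12\epsilon^2\sigma^2f''(u)\int y^2e^{|y|/\sqrt2}\varphi(y)\,dy.
$$
The last integral is at most $2\int y^2e^{y/\sqrt2}\varphi(y)\,dy=3e^{1/4}<4$. ∎

## 4 Regret Upper Bound

We now prove KLY's main theorem, with its logarithmic factors made explicit. As in their statement, $S$, $R_s$ and $L_\mu$ count as constants.

**Theorem 2.** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and put $\iota=\log(2T/\delta)$. Run `HCW-GLB-OMD` with $\eta=1+R_sS$, $\alpha\asymp\sqrt d/(C\vee1)$ and $\lambda$ as in (5). With probability at least $1-\delta$,*
$$
\mathrm{Reg}(T)=\mathcal O\Bigg(d\,\iota\sqrt{\sum_{t=1}^Tg_t\dot\mu_{t,\star}}+d^2\iota^2g_{\max}\kappa+d\,\iota^{3/2}(1+\kappa)(C\vee1)\Bigg).
$$

The idea is that optimism places the natural parameter of the optimal arm within a few confidence widths of $u_t$. The slope that determines $\Delta_t$ is therefore close both to $\dot\mu_{t,\star}$, which appears in the theorem, and to $\dot\mu(u_t)$, which the Hessian records.

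**Proof of Theorem 2.** Work on the event of Theorem 1. Put $\rho=\beta_{T+1}+2\eta\alpha C$ and $Q=\sum_{t\le T}q_t$.

**Step (i): One round.** Let $v_{t,\star}=\langle x_{t,\star},\theta_\star\rangle$. Since $\theta_\star\in\mathcal C_t$, the choice of $x_t$ gives
$$
v_t\le v_{t,\star}\le\max_{\theta\in\mathcal C_t}\langle x_t,\theta\rangle\le v_t+2\rho s_t.
$$
Also $|u_t-v_t|\le s_tX_{t+1}\le\rho s_t$. By the mean value theorem,
$$
\Delta_t\le2\rho s_t\,\dot\mu(\xi_t)\qquad\text{for some }\xi_t\in[v_t,v_{t,\star}]\subseteq[-S,S].
$$

*Case $w_t=1$.* The point $\xi_t$ lies within $3\rho s_t$ of both $v_{t,\star}$ and $u_t$. By (2),
$$
\dot\mu(\xi_t)\le\big(\dot\mu_{t,\star}\wedge\dot\mu(u_t)\big)+3R_sL_\mu\rho s_t\le\sqrt{\dot\mu_{t,\star}\,\dot\mu(u_t)}+3R_sL_\mu\rho s_t.
$$
Here $s_t^2\dot\mu(u_t)=g_tq_t$, and so $s_t^2\le\kappa g_{\max}q_t$. Therefore
$$
\Delta_t\le2\rho\sqrt{g_t\dot\mu_{t,\star}q_t}+6R_sL_\mu\kappa g_{\max}\rho^2q_t.
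$$

*Case $w_t<1$.* Here $s_t\dot\mu(u_t)=q_t/\alpha$. By (2), $\dot\mu(\xi_t)\le\dot\mu(u_t)+2R_sSL_\mu\le(1+2R_sSL_\mu\kappa)\dot\mu(u_t)$. Therefore
$$
\Delta_t\le2(1+2R_sSL_\mu\kappa)\rho\,q_t/\alpha.
$$

Summing over $t$ and applying Cauchy–Schwarz,
$$
\mathrm{Reg}(T)\le2\rho\sqrt{Q\sum_{t=1}^Tg_t\dot\mu_{t,\star}}+6R_sL_\mu\kappa g_{\max}\rho^2Q+2(1+2R_sSL_\mu\kappa)\frac{\rho Q}\alpha. \tag{9}
$$

**Step (ii): The sizes of $\rho$ and $Q$.** This step follows KLY's trace argument. Let $h_t=\operatorname{tr}H_t$. From $H_t\preceq h_tI_d$ we get $\|x_t\|_2^2\le\|x_t\|_2\le s_t\sqrt{h_t}$. Hence, by (4),
$$
h_{t+1}=h_t+a_t\dot\mu(u_t)\|x_t\|_2^2\le h_t+\alpha L_\mu\sqrt{h_t}\le\big(\sqrt{h_t}+\alpha L_\mu/2\big)^2.
$$
Since $h_1=d\lambda$, the AM–GM inequality for the eigenvalues of $H_{T+1}$ gives
$$
\Gamma_{T+1}\le d\log\frac{h_{T+1}}{d\lambda}\le2d\log\Big(1+\frac{\alpha L_\mu T}{2\sqrt{d\lambda}}\Big).
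$$
By (4), $q_t\le\alpha L_\mu/\sqrt\lambda$. Together with $q\le(1+q)\log(1+q)$, this gives $Q\le(1+\alpha L_\mu/\sqrt\lambda)\,\Gamma_{T+1}$.

The stated parameters satisfy $\alpha(C\vee1)\asymp\sqrt d$ and $\lambda\asymp d$. So $\Gamma_{T+1}$, $Q$ and $\rho^2$ are all $\mathcal O(d\iota)$. Substituting into (9) proves the theorem. ∎

**Remark.** When $R_s=0$, every occurrence of $\kappa$ in (9) vanishes, which recovers KLY's sharper bound for linear links. When $R_s>0$, the corruption term carries $\log^{3/2}T$, where their proof gives $\log^2T$.

## 5 Conclusion

The guarantee for `HCW-GLB-OMD` follows by summing two one-round inequalities, one for the estimation error and one for the regret. Both are expressed through the same number $q_t$, and both are proved along the played direction. The dimension is needed only to bound the log-determinant and to tune the parameters.

## References

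- M. Abeille, L. Faury and C. Calauzènes (2021). Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.
- F. Bach (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4.
- N. Emmenegger, M. Mutný and A. Krause (2023). Likelihood ratio confidence sets for sequential decision making. arXiv:2311.04402.
- S. Filippi, O. Cappé, A. Garivier and C. Szepesvári (2010). Parametric bandits: The generalized linear case. *NIPS*.
- J. He, D. Zhou, T. Zhang and Q. Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- S. Kakade and A. Ng (2004). Online bounds for Bayesian algorithms. *NIPS*.
- S. Kim, J. Lee and S.-Y. Yun (2026). A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971.
- J. Lee and M. Oh (2025). Improved online confidence bounds for multinomial logistic bandits. *ICML*. arXiv:2502.10020.
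- J. Lee and M. Oh (2026). Nonstationary generalized linear bandits with discounted online mirror descent. arXiv:2605.25590.
- A. Sawarni, N. Das, S. Barman and G. Sinha (2024). Generalized linear bandits with limited adaptivity. *NeurIPS*.
- N. Tani and F. Futami (2026). Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596.
- J. Ville (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
- Y.-J. Zhang and M. Sugiyama (2023). Online (multinomial) logistic bandit: Improved regret and constant computation cost. *NeurIPS*.
- Y.-J. Zhang, S.-A. Xu, P. Zhao and M. Sugiyama (2025). Generalized linear bandits: Almost optimal regret with one-pass update. *NeurIPS*. arXiv:2507.11847.
- T. Zheng, T. Wu, Z.-H. Zhou and K. Liu (2026). Nonlinear bandit. arXiv:2607.07304.

## Appendix A: Comparison with Prior Art

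**Retained Arguments.** Inequality (7) is the OMD inequality of Zhang et al. (2025) in KLY's weighted form. Pairing $c_t$ with $X_{t+1}$, controlling the result by a running maximum, and the trace recursion are all due to KLY. Likelihood ratios with predictable weights appear in Emmenegger et al. (2023).

**Confidence Sequence.** Comparing the OMD iterate with a Gaussian mixture goes back at least to Zhang and Sugiyama (2023). Lee and Oh (2025) and Zhang et al. (2025) combine this comparison with Ville's inequality. The Gaussian in $\Lambda_t$ is the marginal along $x_t$ of the one used by Zhang et al. and KLY. Recentering a Gaussian and applying Jensen's inequality is classical, and it is the elementary form of the variational bound that Kakade and Ng (2004) used for generalized linear models.

Our change is to take the marginal before recentering. Zhang et al. and KLY compare two Gaussians on $\mathbb R^d$ and control the change in curvature by the Euclidean norm of a Gaussian vector. That choice brings in the matrix computations of Table 1 and requires $\lambda\gtrsim d$, a condition also present in Lee and Oh (2025, 2026). On the line, a single Gaussian moment is enough.

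**Regret.** Following Abeille et al. (2021) and Zhang et al. (2025), KLY expand $\mu$ at the played arm. They split the rounds according to whether $\dot\mu(v_t)\ge\dot\mu(u_t)$ in order to reach the geometric mean of these two slopes. They then exchange $\sum_tg_t\dot\mu(v_t)$ for $\sum_tg_t\dot\mu_{t,\star}$, which puts $\mathrm{Reg}(T)$ on both sides of the inequality.

We form the geometric mean with $\dot\mu_{t,\star}$ from the start. Direct comparisons of nearby slopes are familiar when an algorithm forces the confidence widths to be small, as in Sawarni et al. (2024). The additive comparison in Section 4 needs no such condition.

**Other One-Pass Estimators.** Tani and Futami (2026) and Zheng et al. (2026) analyze OMD with Huber-type losses, for corrupted linear bandits and heavy-tailed GLBs respectively. Those results concern different estimators and radii, and do not give Theorems 1 and 2.
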